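# Sharp moderate deviation zones for $K$-tuplewise independent random variables built on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Boglioni Beaulieu, Lafaye de Micheaux and Ouimet attach to any graph with $n$ edges and girth larger than $K$ a $K$-tuplewise independent sample with a prescribed margin. For $K\ge4$, these samples obey the central limit theorem (CLT). We determine how far into the tails their mean behaves like that of an independent sample. Under Cramér's condition and a non-degeneracy condition, the two tails are equivalent up to $x_n$ standard deviations, uniformly over such graphs, if and only if $x_n=o(n^{1/2-1/k})$, where $k=\lfloor K/2\rfloor+1$. Under the same conditions, the zone of an individual graph has order $p\sqrt n$, where $p$ (assumed small) is the sampling rate at which random subsamples stop being mutually independent. For theta graphs, and for projective planes with binary labels, we obtain the limiting tail ratio at the edge of the zone in closed form. We also show that $p\sqrt n\to\infty$ forces the CLT for any pairwise independent array with a fixed margin of finite positive variance. In this respect, the known triplewise independent counterexamples are optimal.

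## 1 Introduction

A sample is $K$-tuplewise independent when any $K$ of its members are mutually independent. No fixed value of $K$ is enough for the classical CLT, as shown by Pruss [19] and by Bradley and Pruss [8]. Even when the CLT does hold, it says little about small tail probabilities, and the dependence may still be visible there.

Boglioni Beaulieu, Lafaye de Micheaux and Ouimet [6] build $K$-tuplewise independent random variables (r.v.s) on the edges of a graph of girth larger than $K$. For $K=3$, they obtain explicit non-Gaussian limits for the standardized mean $S_n$. Raič [20] extended their construction to all non-degenerate margins of finite variance, and Panda and Barman [17] bounded the distance to the variance-gamma limit. For $K\ge4$, the authors of [6] singled out the incidence graphs of projective planes as the most promising source of a counterexample. Their simulations showed no departure from normality, and they conjectured that the limit is always Gaussian.

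That conjecture follows from a theorem of Bhattacharya, Diaconis and Mukherjee [4]. With a fixed number of equally likely colors, the number of monochromatic edges in a graph with $n$ edges is asymptotically normal if and only if the graph has $o(n^2)$ four-cycles. Bounds on the absolute error appear in [5], and biased colorings are treated in [2]. These results put all the values $K\ge4$ on the same footing. The closest result on relative errors that we know of is due to Miao and Yin [16]. It concerns the related modularity statistic in the range $x=o((\sqrt n/\Delta)^{1/2})$, where $\Delta$ is the maximal degree. This range is $o(n^{1/12})$ for projective planes, and the result does not apply when some vertex carries a positive fraction of the edges.

In this paper, we find where the dependence first shows in the tails, with no assumption on degrees. In Section 2, we recall the construction and define its *independence threshold* $p$.

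In Section 3, we show that, for every margin, symmetric monotone events of probability $\exp(-o(np^2))$ have asymptotically the same probability as under mutual independence. Under Cramér's condition and a non-degeneracy condition, we prove a converse for every graph with small $p$: a tail of $S_n$ exceeds its independent counterpart by any prescribed factor within $O(p\sqrt n)$ standard deviations. Under these conditions, the zone guaranteed by a girth larger than $K$ is exactly $o(n^{1/6})$ for $K=4,5$, $o(n^{1/4})$ for $K=6,7$, $o(n^{3/10})$ for $K=8,9$, and so on.

In Section 4, we compute the limiting tail ratio for two families of graphs. The first attains the boundary for every $K\ge4$. The second consists of the projective planes of [6], for which the ratio blows up at a constant multiple of $n^{1/6}$. In Section 5, we leave graphs aside and show that no pairwise independent counterexample to the CLT can have a threshold of larger order than the examples of [6].

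## 2 The construction and its independence threshold

Let $G$ be a finite simple graph with $n\ge1$ edges, and let $\ell\ge2$ be an integer. Write the margin as a mixture
$$F=(1-\ell^{-1})F_U+\ell^{-1}F_V .$$
Give the vertices independent labels $M_v$, uniform on $\mathbb Z/\ell\mathbb Z$. For an edge $e=uv$, put $D_e=\mathbf 1\{M_u=M_v\}$, and let $\Xi=\sum_eD_e$. Given the labels, draw the $X_e$ independently, from $F_V$ if $D_e=1$ and from $F_U$ otherwise. This is the construction of [6], in the form given in [20].

Each $X_e$ has distribution $F$, and the r.v.s on any forest are mutually independent. Hence $X=(X_e)$ is $K$-tuplewise independent when the girth exceeds $K$. We write $X^*=(X_1^*,\dots,X_n^*)$ for an independent sample from $F$, and a star marks any statistic computed from it.

Some of our results use the following assumption.

**Condition 1.** *The Laplace transform of $F$ is finite near $0$, and the means $\mu_U,\mu_V$ of $F_U,F_V$ are different.*

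By [20, Proposition 1.3], every non-degenerate $F$ with finite mean has a decomposition with $\mu_U\ne\mu_V$, for every $\ell$. Under Condition 1, let $\mu$ and $\sigma^2$ be the mean and variance of $F$, and put
$$T=\sum_e(X_e-\mu),\qquad S_n=\frac{T}{\sigma\sqrt n},\qquad r=\frac{\sqrt{\ell-1}\,(\mu_V-\mu_U)}{\ell\sigma},\qquad \rho_G^\pm(x)=\frac{\mathbb P(\pm S_n>x)}{\mathbb P(\pm S_n^*>x)},$$
with $0/0=1$.

Let $R_\theta$ be the random subset that contains each edge independently with probability $\theta$.

**Definition 2.1.** The *independence threshold* of $G$ is
$$p=p(G)=\max\{\theta\in[0,1]:\ \mathbb P(R_\theta\text{ is a forest})\ge1/2\}.$$
We put $x_G=p\sqrt n$.

Our first lemma is stated for an arbitrary ground set. Its first inequality is the argument of Bollobás and Thomason [7]. The second is a form of Talagrand's inequality for the two-point space [22, Section 2.3]. We include the short proof.

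**Lemma 2.2.** *Let $\mathcal I$ be a family of subsets of a finite set, closed under taking subsets, with $\mathbb P(R_p\in\mathcal I)\ge1/2$ for some $p\in(0,1]$. Let $d(R)$ be the least number of elements to delete from $R$ to obtain a member of $\mathcal I$. If $\lambda\ge1$ and $0<\lambda\theta\le p$, then*
$$\mathbb P(R_\theta\in\mathcal I)\ge4^{-\theta/p}\qquad\text{and}\qquad \mathbb E\,\lambda^{d(R_\theta)}\le4^{\lambda\theta/p}.$$

*Proof.* Let $j=\lfloor p/\theta\rfloor\ge p/(2\theta)$. The union of $j$ independent copies of $R_\theta$ is distributed as $R_{\theta'}$ with $\theta'\le p$. Hence $\mathbb P(R_\theta\in\mathcal I)^j\ge1/2$, which gives the first inequality.

It now suffices to prove $\mathbb E\lambda^{d(R_\theta)}\le1/\mathbb P(R_{\lambda\theta}\in\mathcal I)$ for every family closed under taking subsets, with $1/0=\infty$. We use induction on the ground set, the empty case being trivial. Fix an element $e$. Let $a\ge b$ be the probabilities that $R_{\lambda\theta}\in\mathcal I$ given that $e$ is absent and present, respectively. We may assume $a>0$. If $e\in R_\theta$, we may either delete it or keep it, so the induction hypothesis gives
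$$\mathbb E\lambda^{d(R_\theta)}\le\frac{1-\theta}{a}+\theta\min\Big(\frac\lambda a,\frac1b\Big)\le\frac{1+\lambda\theta(1-b/a)}{a}\le\frac1{a-\lambda\theta(a-b)} .$$
The middle step uses $\min(\lambda,1/t)-1\le\lambda(1-t)$ for $0\le t\le1$. The last denominator is $\mathbb P(R_{\lambda\theta}\in\mathcal I)$. ∎

Put $Y_e=\ell D_e-1$ and define the polynomial
$$Z(z)=\mathbb E\prod_e(1+zY_e)=\sum_{j\ge0}a_jz^j .$$
This is a normalized Potts partition function, and the next proof uses its classical flow and Fortuin–Kasteleyn [11] expansions. Let $N_j$ be the number of cycles of length $j$ in $G$.

**Lemma 2.3.** *We have $a_0=1$ and $a_j\ge N_j$ for $j\ge1$. For complex $z$ with $|z|\le p/\ell$,*
$$|Z(z)-1|\le3\ell|z|/p .$$

*Proof.* Orient the edges and let $\omega=e^{2\pi i/\ell}$. Then $Y_{uv}=\sum_{a=1}^{\ell-1}\omega^{a(M_u-M_v)}$. Therefore $\mathbb E\prod_{e\in H}Y_e$ counts the nowhere-zero flows modulo $\ell$ on the edge set $H$. This number is nonnegative, and equals $\ell-1$ when $H$ is a cycle. The first claim follows.

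Let $\mathcal I$ be the family of forests. For an edge set $R$, the probability that $D_e=1$ throughout $R$ is $\ell^{d(R)-|R|}$. Expanding the product of the factors $1+\theta Y_e=(1-\theta)+\theta\ell D_e$ thus gives $Z(\theta)=\mathbb E\,\ell^{d(R_\theta)}$. By Lemma 2.2,
$$|Z(z)-1|\le Z(|z|)-1\le4^{\ell|z|/p}-1\le3\ell|z|/p. \qquad ∎$$

**Remark 2.1.** For a Borel set $A$, the conditional mean of $\mathbf 1_A(X_e)-F(A)$ given the labels is $(F_V(A)-F_U(A))Y_e/\ell$. Since $\mathbb E\prod Y_e\neq0$ along a cycle, the r.v.s on a cycle are dependent whenever $F_U\ne F_V$. In that case, $p$ is the largest sampling rate at which a subsample is mutually independent with probability at least $1/2$.

Under Condition 1, let $m(u)$, $m_U(u)$ and $m_V(u)$ be the integrals of $e^{u(x-\mu)}$ against $F$, $F_U$ and $F_V$. For complex $u$ near $0$,
$$\mathbb E\big[e^{u(X_e-\mu)}\mid M\big]=m(u)\big(1+\beta(u)Y_e\big),\qquad\text{where }\ \beta(u)=\frac{m_V(u)-m_U(u)}{\ell\,m(u)} .\tag{2.1}$$
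Consequently,
$$\mathbb Ee^{uT}=m(u)^nZ(\beta(u)),\qquad \beta(0)=0,\qquad\beta'(0)=\frac{r\sigma}{\sqrt{\ell-1}}\ne0.\tag{2.2}$$

## 3 Main results

Call a Borel set $\mathcal A\subset\mathbb R^n$ *symmetric monotone* if its indicator is invariant under permutations of the coordinates, and is either nondecreasing in every coordinate or nonincreasing in every coordinate. Tail events of the sample mean, of trimmed means and of order statistics are examples. The first theorem requires no moments.

**Theorem 3.1.** *There are constants $c,C>0$, depending only on $\ell$, such that for all $G$, $F_U$, $F_V$ and every symmetric monotone set $\mathcal A$, with $\alpha=\mathbb P(X^*\in\mathcal A)$,*
$$\big|\mathbb P(X\in\mathcal A)-\alpha\big|\le\frac{C\alpha\sqrt{\log(1/\alpha)}}{x_G}+Ce^{-cx_G^2}.$$
*In particular, $\mathbb P(X\in\mathcal A)/\alpha\to1$ whenever $\log(e/\alpha)=o(x_G^2)$.*

The first term is read as $0$ when $\alpha=0$. The second theorem shows that the scale $x_G$ is correct graph by graph.

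**Theorem 3.2.** *Assume Condition 1 and let $B>1$. There is a constant $C=C(B,\ell,F_U,F_V)$ with the following property. For every graph $G$ with $p(G)\le1/C$, there are $x\in[0,Cx_G]$ and a choice of sign such that*
$$\mathbb P(\pm S_n>x)>B\,\mathbb P(\pm S_n^*>x).$$

The third theorem gives the exact zone guaranteed by the girth.

**Theorem 3.3.** *Let $K\ge4$ and $k=\lfloor K/2\rfloor+1$. Let $\mathcal G_{n,K}$ be the class of graphs with $n$ edges and girth larger than $K$.*

*(i) Every $G\in\mathcal G_{n,K}$ satisfies $x_G\ge\frac14n^{1/2-1/k}$.*

*(ii) Assume Condition 1. For any sequence $x_n\ge0$,*
$$\sup_{G\in\mathcal G_{n,K}}\ \sup_{0\le x\le x_n}|\rho_G^+(x)-1|\longrightarrow0\qquad\text{if and only if}\qquad x_n=o(n^{1/2-1/k}).$$
*The same holds for $\rho_G^-$.*

**Remark 3.1.** Under Condition 1, Cramér's theorem (Lemma B.1 with $g=0$) gives
$$-\log\mathbb P(\pm S_n^*>x)=O(1+x^2)\qquad\text{for }0\le x=o(\sqrt n).\tag{3.1}$$
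So Theorem 3.1 yields $\rho_G^\pm(x)\to1$ when $1+x=o(x_G)$, and Theorem 3.2 shows that this fails within a constant multiple of $x_G$. Some restriction on $p$ is needed in Theorem 3.2, since a forest has $p=1$ and produces an independent sample.

**Remark 3.2.** We compare with the independent sample because its own tails are in general Gaussian only for $x=o(n^{1/6})$. Theorem 3.3 shows that, under Condition 1, this classical zone of normal convergence holds for all graphs of girth at least five.

*Proof of Theorem 3.1.* Constants depend only on $\ell$. We may assume that $x_G$ is large, since otherwise the bound is trivial. Let $\Xi^*$ be binomial with parameters $n$ and $1/\ell$.

*Step 1: comparison of $\Xi$ with $\Xi^*$.* Formula (2.2), applied to the $D_e$, gives
$$\mathbb Ee^{u\Xi}=\zeta(u)\,\mathbb Ee^{u\Xi^*},\qquad\text{where }\ \zeta(u)=Z\Big(\frac{e^u-1}{e^u+\ell-1}\Big).$$
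The argument of $Z$ has modulus at most $|u|$ when $|u|\le1/2$. With $\delta=1/(18\ell)$, Lemma 2.3 gives $|\zeta-1|\le1/2$ on $|u|\le3\delta p$. Cauchy's estimate then gives $|\zeta'|\le C/p$ on $|u|\le2\delta p$.

Let $\mathcal J$ be the set of integers $j$ with $|j-n/\ell|\le c_1pn$. Choose $c_1\le1/4$ so small that, for $j\in\mathcal J$, the solution $h$ of $e^h/(e^h+\ell-1)=j/n$ satisfies $|h|\le\delta p$. For real $|u|\le\delta p$, Hoeffding's lemma gives $\mathbb Ee^{u(\Xi-n/\ell)}\le\frac32e^{nu^2/8}$. Taking $u=\pm c_1\delta p$, and arguing likewise for $\Xi^*$, we get
$$\mathbb P(\Xi\notin\mathcal J)+\mathbb P(\Xi^*\notin\mathcal J)\le Ce^{-cx_G^2}.\tag{3.2}$$

We claim that
$$|\mathbb P(\Xi>j)-\mathbb P(\Xi^*>j)|\le\frac Cp\,\mathbb P(\Xi^*=j),\qquad j\in\mathcal J.\tag{3.3}$$
Fix $j$ and the corresponding $h$. Let $\Xi_h$ and $\Xi_h^*$ have the laws of $\Xi$ and $\Xi^*$ tilted by $y\mapsto e^{hy}$. Then $\Xi_h^*$ is binomial with parameters $n$ and $j/n$. Its point masses are at most $C/\sqrt n$, its mass at $j$ is at least $c/\sqrt n$, and its characteristic function satisfies $|\varphi(t)|\le e^{-cnt^2}$ on $[-\pi,\pi]$.

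The characteristic function of $\Xi_h$ is $\varphi(t)\zeta(h+it)/\zeta(h)$. For $|t|\le\delta p$, it differs from $\varphi(t)$ by at most $C|t|e^{-cnt^2}/p$. Add an independent uniform r.v. on $[0,1]$ to both variables, and apply the smoothing inequality (B.1) with cutoff $\delta p$. This yields
$$\kappa:=\sup_y|\mathbb P(\Xi_h\le y)-\mathbb P(\Xi_h^*\le y)|\le\frac C{p\sqrt n}.$$

For integers $y$, let $w(y)=e^{-h(y-j)}\mathbf 1\{y>j\}$ if $h\ge0$, and $w(y)=e^{-h(y-j)}\mathbf 1\{y\le j\}$ if $h<0$. The total variation of $w$ is at most $2$, so $|\mathbb Ew(\Xi_h)-\mathbb Ew(\Xi_h^*)|\le2\kappa$. Summing a geometric series gives $|h|\,\mathbb Ew(\Xi_h^*)\le C/\sqrt n$. Undoing the tilt, and passing to complements if $h<0$, we obtain
$$\frac{|\mathbb P(\Xi>j)-\mathbb P(\Xi^*>j)|}{\mathbb P(\Xi^*=j)}=\frac{|\zeta(h)\mathbb Ew(\Xi_h)-\mathbb Ew(\Xi_h^*)|}{\mathbb P(\Xi_h^*=j)}\le C\sqrt n\Big(\kappa+\frac{|h|}p\mathbb Ew(\Xi_h^*)\Big)\le\frac Cp .$$
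This proves (3.3).

*Step 2: passage to an arbitrary margin.* Let $\psi(j)$ be the probability that $j$ draws from $F_V$ and $n-j$ draws from $F_U$, all independent, form a vector in $\mathcal A$. By symmetry, $\mathbb P(X\in\mathcal A)=\mathbb E\psi(\Xi)$ and $\alpha=\mathbb E\psi(\Xi^*)$. Outside $\mathcal J$, replace $\psi$ by its value at the nearest point of $\mathcal J$, and sum by parts. By (3.2) and (3.3),
$$|\mathbb P(X\in\mathcal A)-\alpha|\le\frac Cp\sum_{j\in\mathcal J}|\psi(j+1)-\psi(j)|\,\mathbb P(\Xi^*=j)+Ce^{-cx_G^2}.\tag{3.4}$$

Let $\chi(y)=\mathbf 1_{\mathcal A}(X_1^*,\dots,X_{n-1}^*,y)$. Let $U\sim F_U$, $V\sim F_V$ and a copy $X'$ of $X^*$ be independent of each other and of $X^*$. Realize the $X_i^*$ as draws from the mixture. Given that $j$ of the first $n-1$ come from $F_V$, the mean of $\chi(V)-\chi(U)$ is $\psi(j+1)-\psi(j)$. Moreover, since $c_1\le1/4$,
$$\mathbb P(\Xi^*=j)\le2\,\mathbb P\big(\mathrm{Bin}(n-1,1/\ell)=j\big),\qquad j\in\mathcal J.$$
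Hence the sum in (3.4) is at most
$$2\,\mathbb E|\chi(V)-\chi(U)|\le C\,\mathbb E|\chi(X_n^*)-\chi(X_n')| .$$

We bound this influence by the standard level-one argument, as used for instance in [15]. Suppose that $\mathcal A$ is increasing, and let $\varepsilon_i=\operatorname{sign}(X_i^*-X_i')$. If $\mathcal A$ is decreasing, use $-\varepsilon_i$ instead. Monotonicity, exchange of $X_n^*$ with $X_n'$, and symmetry give
$$\mathbb E|\chi(X_n^*)-\chi(X_n')|=\mathbb E\big[(\chi(X_n^*)-\chi(X_n'))\varepsilon_n\big]=\frac2n\,\mathbb E\Big[\mathbf 1_{\mathcal A}(X^*)\sum_i\varepsilon_i\Big].$$
This vanishes if $\alpha=0$. Otherwise, as the $\varepsilon_i$ are independent, symmetric and bounded by $1$, Jensen's inequality gives
$$t\,\mathbb E\Big[\sum_i\varepsilon_i\ \Big|\ X^*\in\mathcal A\Big]\le\frac{nt^2}2+\log\frac1\alpha,\qquad t>0.$$
Optimizing in $t$ bounds the conditional mean by $\sqrt{2n\log(1/\alpha)}$. The sum in (3.4) is therefore at most $C\alpha\sqrt{\log(1/\alpha)/n}$, and the theorem follows. ∎

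*Proof of Theorem 3.2.* We show that bounded tail ratios force the low-order coefficients of $Z$ to be small. This leaves too few short cycles for the threshold to equal $p$. By Lemma A.1 with $k=2$, we always have $np^2\ge1/8$.

By (2.2), $\beta$ has an analytic inverse $u(z)$ on a neighborhood of a disc $|z|\le z_0\le1$, and $u(z)$ is real for real $z$. If $z_0$ is small enough, then for some $C_1\ge1$ and all $z$ in this disc,
$$|u(z)|\le C_1|z|,\qquad|\log m(u(z))|\le C_1|z|^2,\qquad0\le\log m(\operatorname{Re}u(z))\le C_1|z|^2 .$$
Put $q=64p$ and $\theta=4Bq$, and assume that $p$ is small enough that $2\theta\le z_0$. Suppose, for a value $L$ chosen below, that
$$\mathbb P(\pm T>t)\le B\,\mathbb P(\pm T^*>t)\qquad\text{for both signs and all }0\le t\le L.\tag{3.5}$$
Define
$$Z_L(z)=\frac{\mathbb E[e^{u(z)T};\,|T|\le L]}{m(u(z))^n}=\sum_{j\ge0}b_jz^j .$$

For small $s>0$, (3.5) gives
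$$\mathbb E[e^{sT};\,|T|\le L]\le1+\int_0^Lse^{st}\,\mathbb P(T>t)\,dt\le1+Bm(s)^n\le2Bm(s)^n .$$
The same bound holds for $s\le0$, using the lower tail. Hence
$$Z_L(\theta)\le2B,\qquad|Z_L(z)|\le2Be^{2C_1n|z|^2}\quad(|z|\le z_0).\tag{3.6}$$

Next, take $s=c_2p$, with a constant $c_2\le1$ so small that $|\beta(\pm s)|\le p/\ell$ and $\log m(\pm s)\le p^2$. By (2.2) and Lemma 2.3, $\mathbb Ee^{s|T|}\le8e^{np^2}$. Let $c_3=\min(z_0,c_2/(2C_1))$. For $|z|\le c_3p$,
$$|Z(z)-Z_L(z)|\le e^{np^2}\,\mathbb E[e^{s|T|/2};\,|T|>L]\le8e^{2np^2-c_2pL/2}.\tag{3.7}$$

Apply Cauchy's estimate to (3.6) on $|z|=2\theta$, and to (3.7) on $|z|=c_3p$. For every integer $J\ge1$, we get
$$\begin{aligned}\sum_{j\le J}a_j\theta^j&\le Z_L(\theta)+\sum_{j>J}|b_j|\theta^j+\sum_{j\le J}|a_j-b_j|\theta^j\\&\le2B+2B\,2^{-J}e^{8C_1n\theta^2}+8(J+1)\Big(\frac{256B}{c_3}\Big)^Je^{2np^2-c_2pL/2}.\end{aligned}$$
Take $J=\lceil C_2np^2\rceil$, with $C_2$ so large that the second term is at most $B$ and $J\ge12(1+nq^2)$. Then take $L=C_3np$, with $C_3$ so large that the third term is at most $B$. Since $np^2\ge1/8$, the constants $C_2$ and $C_3$ do not depend on $G$.

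By Lemma 2.3, $\sum_{j\le J}N_j\theta^j\le4B$, and so $\sum_{j\le J}N_jq^j\le1$. Lemma A.2 now gives $p\ge q/32=2p$, which is absurd. Thus (3.5) fails at some $t\le C_3np$, that is, at some $x\le C_3x_G/\sigma$. ∎

*Proof of Theorem 3.3.* The girth is at least $K+1\ge2k-1$, so (i) follows from Lemma A.1. If $x_n=o(n^{1/2-1/k})$, then (i), (3.1) and Theorem 3.1 give the uniform convergence in (ii). Otherwise, $x_n\ge yn^{1/2-1/k}$ along a subsequence for some $y>0$, and Theorem 4.1 below shows that the convergence fails. For $\rho_G^-$, replace $X$ by $-X$. ∎

## 4 Examples

In both examples, we condition on some of the labels and apply Lemma B.1.

### 4.1 First example: theta graphs

Fix $k\ge3$. Join two vertices by infinitely many internally disjoint paths of length $k$. List the edges path after path, in order along each path, and let $\Theta_{n,k}$ be formed by the first $n$ edges. Every cycle has length $2k$, so we obtain a single infinite sequence of $(2k-1)$-tuplewise independent r.v.s. For $k=\lfloor K/2\rfloor+1$, we have $\Theta_{n,k}\in\mathcal G_{n,K}$. The case $k=2$ would be the second example of [6].

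**Theorem 4.1.** *Assume Condition 1. For $k\ge3$ and $y>0$,*
$$\rho^+_{\Theta_{n,k}}\big(yn^{1/2-1/k}\big)\longrightarrow\frac1\ell e^{(\ell-1)a}+\frac{\ell-1}\ell e^{-a}>1,\qquad\text{where }\ a=\frac1k\Big(\frac{ry}{\sqrt{\ell-1}}\Big)^k .$$

*Proof.* Condition on the labels of the two distinguished vertices. Put $\gamma=\ell-1$ if they agree and $\gamma=-1$ otherwise. Along a complete path, the conditional mean of $\prod(1+zY_e)$ is $1+\gamma z^k$, by the character expansion in the proof of Lemma 2.3. An unfinished path contributes the factor $1$. By (2.1), the conditional Laplace transform of $T$ is $m(u)^ne^{g(u)}$, where
$$g(u)=\lfloor n/k\rfloor\log\big(1+\gamma\beta(u)^k\big).$$

Let $x=yn^{1/2-1/k}$. We have $g'(0)=0$. On the disc $|u|\le n^{-1/k}\log n$,
$$|g''(u)|\le Cn^{2/k}(\log n)^{k-2}=o(n/x),$$
because $k>2$. So Lemma B.1 applies, and the conditional tail ratio is asymptotic to $e^{g(h)}$. By (2.2), $\beta(h)\sim ry\,n^{-1/k}/\sqrt{\ell-1}$, whence $g(h)\to\gamma a$. Averaging over $\gamma$ gives the limit. It exceeds $1$ by strict convexity, since $\mathbb E\gamma=0$ and $a\ne0$. ∎

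### 4.2 Second example: projective planes

A projective plane of order $q$ has $v=q^2+q+1$ points and as many lines. Its incidence graph $G_q$ has girth $6$ and $n=(q+1)v$ edges.

**Theorem 4.2.** *Assume Condition 1 with $\ell=2$. Let $y>0$ and $z=|r|y$. As $q\to\infty$,*
$$\rho^+_{G_q}(yn^{1/6})\longrightarrow\begin{cases}\dfrac{\exp(-z^2/2-z^4/4)}{\sqrt{1-z^2}},&z<1,\\[2mm]\infty,&z\ge1.\end{cases}$$

**Remark 4.1.** The simulations in [6] use $q=64$, so that $n^{1/6}\approx8$. Even for $|r|=1$, the limiting formula gives a ratio below $1.004$ at four standard deviations, and its singularity lies near eight. This is consistent with the absence of any visible effect in $5{,}000$ replications.

*Proof.* Write the labels as signs. Let $W$ be the sum of the signs of all points, and $W_L$ the sum over the points of a line $L$. Since two points lie on exactly one line,
$$\sum_LW_L^2=n+W^2-v.\tag{4.1}$$
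Put $w=w(u)=\operatorname{artanh}\beta(u)$, so that $1+\beta(u)Y_e=e^{wY_e}/\cosh w$. Given the signs of the points, the Laplace transform of $T$ is $m(u)^ne^{g(u)}$, where
$$g(u)=\sum_L\log\cosh(wW_L)-n\log\cosh w .$$

Let $E$ be the event that $|W|\le q^{1.05}$ and $\max_L|W_L|\le q^{0.55}$. Hoeffding's inequality gives $\mathbb P(E^c)\le Cq^2e^{-cq^{0.1}}$. On $E$, (4.1) gives $\sum W_L^4\le Cq^{4.1}$ and $\sum W_L^6\le Cq^{5.2}$. Hence, on $E$, the function $g$ is analytic for $|u|\le2q^{-0.9}$, and uniformly there
$$g(u)=\frac{w^2}2(W^2-v)-\frac{w^4}{12}\sum_LW_L^4+o(1)=O(q^{0.5}).\tag{4.2}$$

Let $x=yn^{1/6}$, so that $n/x$ has order $q^{2.5}$ and the tilt $h$ of Lemma B.1 has order $1/q$. By Cauchy's estimate, $|g''|\le Cq^{2.3}$ for $|u|\le q^{-0.9}$. Also $g'(0)=0$. Lemma B.1 therefore applies uniformly on $E$. On $E^c$, we use Markov's inequality for $e^{hT}$ and the case $g=0$ of the lemma. This gives
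$$\frac{\mathbb P(S_n>x;\,E)}{\mathbb P(S_n^*>x)}=(1+o(1))\,\mathbb E[e^{g(h)};E],\qquad\frac{\mathbb P(S_n>x;\,E^c)}{\mathbb P(S_n^*>x)}\le Cx\,\mathbb E[e^{g(h)};E^c].\tag{4.3}$$

Two lines share exactly one point, and $|W_L|$ is independent of the sign of any single point. So the r.v.s $W_L^4$ are pairwise independent. They have mean $(3+o(1))q^2$ and variance $O(q^4)$, whence $q^{-4}\sum W_L^4\to3$ in probability. Moreover, $|w(h)|\sim z/q$, and $W/q$ converges in law to $\mathcal N\sim N(0,1)$. By (4.2),
$$g(h)\ \xrightarrow{\ \text{law}\ }\ \frac{z^2}2(\mathcal N^2-1)-\frac{z^4}4 .$$
The mean of the exponential of this limit is the value stated in the theorem. For $z\ge1$, Fatou's lemma and (4.3) finish the proof.

For $z<1$, use (4.1) and the real inequalities $t^2/2-t^4/12\le\log\cosh t\le t^2/2$. They give $g(h)\le w(h)^2W^2/2+o(1)$ for all configurations. Since $\mathbb Ee^{\lambda W^2/(2v)}\le(1-\lambda)^{-1/2}$ for $0\le\lambda<1$, the r.v.s $e^{g(h)}$ are bounded in $L^{1+\eta}$ for some $\eta>0$. Their means therefore converge, and Hölder's inequality shows that the second ratio in (4.3) tends to $0$. ∎

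**Remark 4.2.** For Laplace transforms, the planes are extremal among bipartite graphs of girth at least $6$. When $\ell=2$, the coefficient $a_j$ counts the even subgraphs with $j$ edges, and each of these is an edge-disjoint union of cycles. So Lemma A.1 gives, for any such graph and $0\le z<1$,
$$Z(zn^{-1/3})\le\exp\Big(\sum_jN_jz^jn^{-j/3}\Big)\le\exp\Big(\sum_{i\ge3}\frac{z^{2i}}{2i}\Big)=\frac{e^{-z^2/2-z^4/4}}{\sqrt{1-z^2}} .$$
Since $Z(\beta(h))=\mathbb Ee^{g(h)}$, the proof above shows that the planes attain this bound in the limit.

## 5 The general case

The threshold makes sense for any r.v.s $X_1,\dots,X_n$. Define it as the largest $\theta$ such that $(X_i)_{i\in R_\theta}$ is a mutually independent family with probability at least $1/2$. By Lemma A.1, the counterexamples of [6] have threshold at least $(8n)^{-1/2}$. No pairwise independent construction can improve the order of this bound.

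**Theorem 5.1.** *For each $n$, let $X_{n,1},\dots,X_{n,n}$ be pairwise independent, with a fixed margin of finite positive variance and with threshold $p_n$. If $p_n\sqrt n\to\infty$, then the standardized mean converges in law to $N(0,1)$.*

*Proof.* Suppose first that the margin is bounded and standardized, with Laplace transform $m$. Fix a real $t$ and put $f_i=e^{tX_{n,i}/\sqrt n}/m(t/\sqrt n)-1$. These r.v.s are centered and bounded by $\theta=C/\sqrt n$. As in Impagliazzo and Kabanets [14], write a product as an average over random subsets:
$$\frac{\mathbb Ee^{tS_n}}{m(t/\sqrt n)^n}=\mathbb E\prod_i(1+f_i)=\mathbb E\prod_{i\in R_\theta}(1+f_i/\theta),$$
where $R_\theta$ is independent of the sample.

Each factor $1+f_i/\theta$ lies in $[0,2]$ and has mean $1$. Let $\mathcal I$ be the family of mutually independent index sets. Given $R_\theta$, the mean of the last product equals $1$ if $R_\theta\in\mathcal I$, and it always lies in $[0,2^{d(R_\theta)}]$. By Lemma 2.2, for large $n$ the displayed ratio lies between $4^{-\theta/p_n}$ and $4^{2\theta/p_n}$. Hence $\mathbb Ee^{tS_n}\to e^{t^2/2}$, which gives the CLT.

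For a general margin, truncate the r.v.s at a fixed level, which cannot decrease the threshold. By pairwise independence, the centered and normalized sum of the remainders has the variance of a single remainder. This variance tends to $0$ as the level grows, and the result follows. ∎

We do not know whether the relative error bound of Theorem 3.1 holds in this generality.

## A Counting cycles

The case $k=2$ of the next lemma is due to Rivin [21], and polynomial bounds for the number of nearly shortest cycles go back to Subramanian [13]. The proof follows the entropy approach of Babu and Radhakrishnan [3] to the irregular Moore bound [1].

**Lemma A.1.** *Let $k\ge2$, and let $G$ have $n$ edges and girth at least $2k-1$. Then*
$$2jN_j\le(2n)^{j/k}\quad\text{for all }j,\qquad\text{and}\qquad p(G)\ge\tfrac12(2n)^{-1/k}.$$
*If $G$ is also bipartite, then $jN_j\le n^{j/k}$.*

*Proof.* Assume $N_j>0$, so that $j\ge2k-1$. Choose uniformly one of the $2jN_j$ rooted oriented cycles $(v_0,\dots,v_{j-1})$. Let $H$ denote entropy, and put $\delta_i=H(v_i\mid v_0,\dots,v_{i-1})$. By rotation invariance, $\delta_1\ge\delta_2\ge\cdots$.

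Two vertices are joined by at most one path of length $k-1$. Therefore
$$\delta_1+\dots+\delta_k=H(v_{k-1},v_k\mid v_0)\le\log(2n).\tag{A.1}$$
For the same reason, $v_0,\dots,v_{j-k+1}$ determine the cycle, so
$$\log(2jN_j)=H(v_0,v_1)+\delta_2+\dots+\delta_{j-k+1}.$$
Since $j-k+1\ge k$, the average of the $j-k$ terms $\delta_2,\dots,\delta_{j-k+1}$ is at most the average of $\delta_1,\dots,\delta_k$. Thus $\log(2jN_j)\le\log(2n)+\frac{j-k}k\log(2n)$, as claimed.

In a bipartite graph, $v_0$ determines the orientation of the edge $v_{k-1}v_k$. The bound in (A.1) then improves to $\log n$, which gives $jN_j\le n^{j/k}$.

Finally, for $\theta=\frac12(2n)^{-1/k}$, the expected number of cycles in $R_\theta$ is at most $\sum_{j\ge3}2^{-j}/(2j)\le1/24$. ∎

The next lemma shows that short cycles already control the threshold.

**Lemma A.2.** *Let $0<q\le1$, and let $J\ge12(1+nq^2)$ be an integer. If $\sum_{j\le J}N_jq^j\le1$, then $p(G)\ge q/32$.*

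*Proof.* *Case 1: $nq^4>1/8$.* Then $2n<16(nq^2)^2\le2^k$, where $k=\lfloor J/2\rfloor$. With probability at least $7/8$, the graph $R_{q/2}$ has girth larger than $J$. By Lemma A.1, it then has at most $2^j/(2j)$ cycles of each length $j$. Retaining each of its edges with probability $1/4$ leaves a forest with probability at least $23/24$. Hence $p\ge q/8$.

*Case 2: $nq^4\le1/8$.* Put $w=q/8$. Let $Q(u,v)$ be the sum of $w^{|P|}$ over the paths $P$ from $u$ to $v$ with length $1\le|P|\le J/2$. We claim that
$$\Omega:=\sum_{u,v}Q(u,v)^2\le4(1+nq^2)^2.\tag{A.2}$$

The sum $\Omega$ runs over ordered pairs $(P,P')$ of paths with the same endpoints, with weight $w^{|P|+|P'|}$. Follow both paths until they separate, at a vertex $a$. Let $b$ be the next vertex of $P$ that lies on the rest of $P'$. The two arcs from $a$ to $b$ form a cycle of length at most $J$. Repeat from $b$. This decomposes the pair into $t\ge0$ cycles, alternating with common segments that may have length $0$.

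A cycle of length $j$ splits into an ordered pair of arcs in at most $2j^2$ ways. The total weight available for each cycle is thus at most $\sum_{j\le J}2j^2N_jw^j\le1/4$.

A common segment of length $i$ has weight $w^{2i}$. We count segments by specifying every second directed edge. With both endpoints prescribed, their total weight is at most
$$\sum_{i\ge0}(2n)^{\lfloor i/2\rfloor}w^{2i}\le2 .$$
With one endpoint prescribed, it is at most
$$\sum_{i\ge0}(2n)^{\lceil i/2\rceil}w^{2i}=\frac{1+2nw^2}{1-2nw^4}\le2(1+nq^2).$$

Choosing the first edge and then the rest of the path, the pairs with $t=0$ contribute at most $2nw^2\cdot2(1+nq^2)\le2(1+nq^2)^2$. Choosing the cycles and then the segments, the pairs with $t\ge1$ contribute at most
$$4(1+nq^2)^2\sum_{t\ge1}4^{-t}2^{t-1}=2(1+nq^2)^2 .$$
This proves (A.2).

A cycle of length $j>J$ can be cut into $s=\lceil j/\lfloor J/2\rfloor\rceil$ paths of length at most $J/2$, and $2\le s\le6j/J$. As the matrix $Q$ is symmetric,
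$$N_jw^j\le\operatorname{tr}Q^s\le\Omega^{s/2}\le\big(4(1+nq^2)^2\big)^{3j/J}\le2^j .$$
The bound $N_jw^j\le2^j$ also holds for $j\le J$, by hypothesis. The expected number of cycles in $R_{w/4}$ is therefore at most $\sum_{j\ge3}2^{-j}=1/4$, and $p\ge w/4=q/32$. ∎

## B A perturbation of Cramér's theorem

We use Esseen's smoothing inequality [9, Section XVI.3]. Let $F_1,F_2$ be distribution functions with characteristic functions $\varphi_1,\varphi_2$, and suppose that $F_2$ has a density bounded by $D$. Then, for every cutoff $t_0>0$,
$$\sup|F_1-F_2|\le\frac1\pi\int_{-t_0}^{t_0}\frac{|\varphi_1(t)-\varphi_2(t)|}{|t|}\,dt+\frac{24D}{\pi t_0}.\tag{B.1}$$
The following is Cramér's tilting argument, in a form close to the precise deviation estimates of [10].

**Lemma B.1.** *Assume Condition 1. Let $x\to\infty$ with $x=o(\sqrt n)$, put $s=\sigma x\sqrt n$, and let $h\sim x/(\sigma\sqrt n)$ solve $nm'(h)/m(h)=s$. Let $\epsilon_n\to0$ with $h/\epsilon_n\to0$. Suppose that real r.v.s $T_n$ satisfy*
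$$\mathbb Ee^{uT_n}=m(u)^ne^{g(u)}\qquad(u\in\mathbb C,\ |u|\le\epsilon_n),$$
*where $g=g_n$ is analytic, $g(0)=g'(0)=0$, and $\sup_{|u|\le\epsilon_n}|g''(u)|=o(n/x)$. Then*
$$\mathbb P(T_n>s)\sim\frac{m(h)^ne^{-hs}}{x\sqrt{2\pi}}\,e^{g(h)}\sim e^{g(h)}\,\mathbb P(S_n^*>x).$$
*The estimate is uniform over families that satisfy a common bound on $g''$.*

*Proof.* Put $\tau^2=n(\log m)''(h)\sim n\sigma^2$, $\eta=\sup|g''|/\tau^2$ and $\delta=g'(h)/\tau$. Then $h\tau\sim x$, $\eta=o(1/x)$ and $|\delta|\le h\tau\eta=o(1)$.

Under the law tilted by $e^{hT_n}$, the r.v. $W=(T_n-s)/\tau$ has characteristic function
$$\varphi_n(t)\,e^{g(h+it/\tau)-g(h)}=\varphi_n(t)\,e^{i\delta t+O(\eta t^2)},\qquad|t|\le\epsilon_n\tau/2 .$$
Here $\varphi_n$ is the characteristic function of a standardized sum of $n$ independent copies of the tilted margin, whose standardized third absolute moment stays bounded. By [18, Chapter V, Lemma 1],
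$$|\varphi_n(t)-e^{-t^2/2}|\le Cn^{-1/2}|t|^3e^{-t^2/3},\qquad|t|\le c\sqrt n .$$
By (B.1), the Kolmogorov distance between the tilted law of $W$ and $N(\delta,1)$ is
$$O\big(n^{-1/2}+\eta+1/(\epsilon_n\tau)\big)=o(1/x).$$
Writing $\mathbb E_h$ for the tilted expectation, it follows that
$$\mathbb E_h[e^{-h\tau W};\,W>0]=\int_0^\infty e^{-h\tau y}\,\frac{e^{-(y-\delta)^2/2}}{\sqrt{2\pi}}\,dy+o(1/x)\sim\frac1{x\sqrt{2\pi}} .$$
Multiplying by $m(h)^ne^{g(h)-hs}$ undoes the tilt and gives the first equivalence. The case $g=0$ gives the second. ∎
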